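# Mismatched message passing beyond the de Almeida–Thouless line: an exponential horizon for state evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Message Passing (AMP) is studied on the Gaussian Wigner spiked model with a fixed, smooth, bounded, nonlinear denoiser that need not match the signal. The initial condition has an independent Gaussian component, no noise is added afterwards, and the scalar state evolution is assumed to reach a linearly stable fixed point. Beyond the de Almeida–Thouless line we prove that the two-time state evolution holds, to any fixed accuracy, for all pairs of iterates up to time $e^{cN}$. It cannot hold up to time $e^{CN}$. During this time the iterates are mutually decorrelated around a common centre, and a positive fraction of all directions is expanded at the rate predicted by mean-field theory. On the stable side of the line the iteration converges geometrically. For a Gaussian signal and a Rademacher receiver this settles, away from the critical curves, a question of Camilli, Contucci and Mingione.

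## 1 Introduction

A receiver who reconstructs a signal with a wrong prior loses the Nishimori identities, and the posterior may break replica symmetry. Camilli, Contucci and Mingione [1] solved such a problem, the Wigner spiked model with a Rademacher receiver. For Gaussian signals they proved that the de Almeida–Thouless (AT) condition [2] decides whether the replica symmetric formula holds. They also observed that AMP converges quickly in the replica symmetric phase, while in the broken phase it still oscillates after ten thousand iterations. They left a rigorous account of this open.

State evolution [3,4] describes a fixed number of iterations as $N\to\infty$, and in that limit the role of the AT condition is known [3,5]. The observation in [1] concerns a single matrix and a very long run. Finite sample bounds reach $o(\log N/\log\log N)$ iterations [6]. Polynomial horizons, up to $N/\mathrm{polylog}\,N$, were obtained in [7,8,9] in situations where the accumulation of errors can be controlled. Convergence and local convexity at finite $N$ were studied in the Bayes optimal setting in [10,11].

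Beyond the AT line, errors of size $N^{-1/2}$ become macroscopic in $O(\log N)$ steps. Moreover, after $N$ steps the iterates can reveal the whole matrix, and conditioning on the past leaves no randomness to work with.

We prove that state evolution nevertheless survives for exponentially many iterations, which is the largest possible order. The orbit oscillates around a fixed point of Approximate Survey Propagation [12] with zero Parisi parameter. Such a link between time averages and surveys was investigated non-rigorously, for sparse codes, in [13]. The expansion rate is the analogue of the mean-field Lyapunov exponent of random neural networks [14,15].

The proof follows a family of initial conditions of dimension proportional to $N$. At any time, small pieces of its image are almost flat, by an estimate modelled on the bunching condition of hyperbolic dynamics [16]. A flat piece is described by far fewer than $N^2$ bits, whatever its history. Its second order terms, however, explore many more directions than the piece itself. In these directions the matrix still acts as fresh Gaussian noise, and the instability amplifies this noise until it restores the state evolution. We use Bolthausen's conditioning technique [3] throughout, and the decomposition of Li and Wei [7] in Section 4.2.

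Section 2 states the results and Section 3 interprets them for inference. The proofs are in Section 4. Section 5 discusses the phase diagram and Section 6 what remains open.

## 2 Definitions and Main Results

For vectors we write $\langle x\rangle=N^{-1}\sum_i x_i$, $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Scalar functions act coordinatewise. We denote by $\mathrm{emp}(x,y,\dots)$ the joint empirical law of the coordinates and by $\mathcal W_2$ the Wasserstein distance. The variables $z,z_1,z_2$ are independent standard Gaussians.

Let $W$ be a GOE matrix with off-diagonal variance $1/N$. Let $\xi_i$ be iid, independent of $W$, with $\mathbb E\xi_1^2<\infty$. For $\mu\ge0$ set $Y=W+\sqrt\mu\,\xi\xi^{\mathsf T}/N$. The denoiser $f$ is smooth and bounded, all its derivatives are bounded, and $f''\ne0$ almost everywhere. The algorithm is

$$
x^{t+1}=Ym^t-\langle f'(x^t)\rangle m^{t-1},\qquad m^t=f(x^t). \tag{1}
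$$

It starts from $m^{-1}=0$ and $x^0=\theta_0\xi+\sqrt{q_0}\,g$, where $q_0>0$ and $g$ is an independent standard Gaussian vector. Its state evolution is

$$
\theta_{t+1}=\sqrt\mu\,\mathbb E\,\xi f(\theta_t\xi+\sqrt{q_t}z),\qquad q_{t+1}=\mathbb E f(\theta_t\xi+\sqrt{q_t}z)^2 . \tag{2}
$$

**Assumption (S).** The sequence (2) converges to a point $(\theta,q)$ at which the Jacobian of (2) has spectral radius less than one.

The AT parameter and the correlation map are

$$
\alpha=\mathbb E f'(\theta\xi+\sqrt q z)^2,\qquad \psi(r)=\mathbb E f(\theta\xi+g_1)f(\theta\xi+g_2),
$$

where $g_1,g_2$ are centred Gaussians with variance $q$ and covariance $r$. For $q>0$ the Hermite expansion shows that $\psi$ is a non-affine power series with non-negative coefficients, with $\psi(q)=q$ and $\psi'(q)=\alpha$. If $\alpha>1$, then (S) forces $q>0$, and $\psi$ has a unique fixed point $r_*\in[0,q)$. If $\alpha<1$, put $r_*=q$. In both cases let

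$$
v_*=q-r_*,\qquad \mathsf y=\theta\xi+\sqrt{r_*}\,z .
$$

Let $F(y,v)$ and $G(y,v)$ be the mean and the variance of $f(y+\sqrt v z)$. The *survey map* acts on $\mathbf y=(y,n,v)\in\mathbb R^N\times\mathbb R^N\times[0,\infty)$ by

$$
\mathcal S\mathbf y=\big(YF-\langle F_y\rangle n,\;F,\;\langle G\rangle\big), \tag{3}
$$

where $F,F_y,G$ are evaluated at $(y,v)$. For $v=0$ it reduces to (1).

**Theorem 1 (Exponential horizon).** *Assume (S) and $\alpha>1$, and let $\gamma=\frac12\log\alpha$. For every $\delta>0$ there are $c>0$ and $t_\delta$ such that, with probability tending to one, $\mathcal S$ has a fixed point $\mathbf y^*$ with first component $y^*$, and the following hold for all $t_\delta\le s<t\le e^{cN}$:*

1. $\mathcal W_2\big(\mathrm{emp}(\xi,y^*,x^s,x^t),\ \mathrm{Law}(\xi,\mathsf y,\mathsf y+\sqrt{v_*}z_1,\mathsf y+\sqrt{v_*}z_2)\big)\le\delta$;
2. *the $\lfloor cN\rfloor$ largest singular values of $\partial x^t/\partial x^0$ lie in $[e^{(\gamma-\delta)t},e^{(\gamma+\delta)t}]$.*

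*Conversely, there is $C$ such that, for all small $\delta$, item 1 cannot hold for all pairs in a set of more than $e^{CN}$ times.*

The construction of $\mathbf y^*$ also covers the other side of the line.

**Proposition 2.** *Assume (S) and $\alpha<1$. There are $C$ and $\vartheta<1$ such that, with probability tending to one, (1) converges and $\|x^t-x^\infty\|\le C\vartheta^t$ for all $t$.*

### 2.1 The Gaussian case

The model analysed in [1, Section 2.1] has $\xi\sim\mathcal N(0,a)$ and $f(x)=\tanh(\sqrt\mu x)$, with $\mu,a>0$. Let $q_\mu$ be the largest solution of $q=\mathbb E\tanh^2(\sqrt{\mu q}z)$. Let $\bar x\ge0$ and $q$ be the replica symmetric magnetization and overlap of [1], and set

$$
AT(\mu,a)=\mu\,\mathbb E\cosh^{-4}(\mu\bar x\xi+\sqrt{\mu q}z).
$$

**Corollary 3.** *Let $\theta_0>0$, $\mu a(1-q_\mu)\ne1$ and $AT(\mu,a)\ne1$. Then (S) holds with $\theta=\sqrt\mu\,\bar x$ and $\alpha=AT(\mu,a)$. Hence Proposition 2 applies if $AT(\mu,a)<1$, and Theorem 1 applies if $AT(\mu,a)>1$.*

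## 3 Message Passing in Mismatched Inference

With the observations $y_{ij}$ of [1], one has $Y_{ij}=(y_{ij}+y_{ji})/\sqrt{2N}$. The Rademacher posterior is proportional to $\exp(\sqrt\mu\,\sigma^{\mathsf T}Y\sigma/2)$, and (1) iterates its TAP equations. Our conditions on $f$ hold more generally for the posterior mean in a fixed scalar Gaussian channel, under any bounded non-degenerate prior.

Theorem 1 gives $\|x^t-x^s\|^2\approx2v_*>0$ for all admissible pairs. The orbit therefore approaches neither a fixed point nor a cycle during an exponential time.

The oscillating run is still informative. For any $n$ distinct admissible times,

$$
\Big\|\frac1n\sum_{j=1}^n x^{t_j}-y^*\Big\|^2=\frac{v_*}n+O(\delta).
$$

Averaging thus keeps the signal $\theta\xi$ and lowers the noise variance from $q$ to $r_*$.

## 4 Proofs

### 4.1 Tools

We condition on $\xi$, whose empirical law converges in $\mathcal W_2$. The constants $C,c$ depend only on the model. We write (1) as $X^{t+1}=\mathcal TX^t$, with $X^t=(x^t,m^{t-1})$. Then

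$$
D\mathcal T(x,m)(\dot x,\dot m)=\big(YD\dot x-\langle f'(x)\rangle\dot m-\langle f''(x),\dot x\rangle m,\;D\dot x\big),\qquad D=\mathrm{diag}f'(x). \tag{4}
$$

We sometimes view $W$ as a corner of a GOE matrix $\widetilde W$ with the same entry variances and at most $N/10$ extra coordinates. Inner products keep the factor $1/N$, and $\Pi$ deletes the extra coordinates. With high probability $\|\widetilde W\|\le3$. The states and the Jacobians are then bounded.

A *query* is a vector, chosen from the information available so far, whose image under the matrix is revealed. If $V$ is the span of the past queries, the compression of the matrix to $V^\perp$ is conditionally GOE [3]. Suppose new orthonormal vectors $e_i\perp V$ enlarge $V$ to $V'$. The numbers $\langle e_i,\widetilde We_j\rangle$ are then centred Gaussians of variance at most $2/N$. Independently of them, the vectors $P_{V'}^\perp\widetilde We_i$ are projections of independent standard Gaussian vectors.

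For a bounded number of fixed vectors $a$ of bounded norm, and of independent standard Gaussian vectors $g$,

$$
\mathbb P\big(\mathcal W_2(\mathrm{emp}(a,g),\mathrm{emp}(a)\otimes\mathcal N(0,I))>\epsilon\big)\le e^{-c\epsilon^2N}\qquad(N\ge N_\epsilon). \tag{5}
$$

Indeed, the distance is $N^{-1/2}$-Lipschitz in the entries of $g$. Its mean tends to zero uniformly in $a$: bin the bounded values of $a$, and couple each remaining site with itself.

**Lemma 4.** *Let $\mathcal M$ consist of the $N\times N$ matrices of operator norm at most $C$ that lie within Frobenius distance $CN^{1/4}$ of a matrix with at most $N^{7/4}$ non-zero entries. With high probability, for all $B,B'\in\mathcal M$,*

$$
\|B'WB\|_F\le\sqrt{2/N}\,\|B\|_F\|B'\|_F+o(\sqrt N).
$$

*Proof.* The class has a $C'N^{1/4}$-net of size $\exp(N^{1.8})$. For a fixed pair, the first term bounds the mean, and a deviation $N^{0.45}$ has probability at most $\exp(-cN^{1.9})$. ∎

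### 4.2 The centre, and the proof of Proposition 2

The derivative of $\mathcal S$ contains the expression $\dot F=\mathrm{diag}(F_y)\dot y+F_v\dot v$. Let $\mathcal L(\mathbf y,D)$ be this derivative with $\mathrm{diag}(F_y)$ replaced by a diagonal matrix $D$, whose entries are bounded by $\sup|f'|$. In the next statement and its proof, $\|D-F_y\|$ is the norm of the vector of diagonal entries.

Put $\mathbf y^0=(\theta_0\xi,0,q_0)$ if $\alpha>1$, and $\mathbf y^0=(x^0,0,0)$ if $\alpha<1$.

**Proposition 5.** *Assume (S) and $\alpha\ne1$. There are $\delta_0>0$ and $\vartheta<1$ such that, with high probability, $\mathcal S$ has a fixed point $\mathbf y^*=(y^*,n^*,v^*)$ with $\|\mathcal S^t\mathbf y^0-\mathbf y^*\|\le C\vartheta^t$ for all $t$, and*

$$
\|\mathcal L(\mathbf y_j,D_j)\cdots\mathcal L(\mathbf y_1,D_1)\|\le C\vartheta^j \tag{6}
$$

*whenever all $\|\mathbf y_i-\mathbf y^*\|$ and $\|D_i-F_y(y^*,v^*)\|$ are at most $\delta_0$. Moreover $v^*\to v_*$ and $\mathrm{emp}(\xi,y^*)\to\mathrm{Law}(\xi,\mathsf y)$ in $\mathcal W_2$, in probability.*

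Proposition 2 is the case $\alpha<1$.

*Proof. Scalar recursion.* Consider the map

$$
(\theta',r,v)\mapsto(\sqrt\mu\,\mathbb E\xi F,\ \mathbb EF^2,\ \mathbb EG), \tag{7}
$$

with $F,G$ evaluated at $(\theta'\xi+\sqrt rz,v)$. Start it at $(\theta_0,0,q_0)$ if $\alpha>1$ and at $(\theta_0,q_0,0)$ otherwise. The pair $(\theta',r+v)$ follows (2).

If $\alpha<1$, then $v_t=0$ for all $t$. If $\alpha>1$, set $\varphi(v)=q-\psi(q-v)$. This function is increasing, and $\varphi(v)/v$ decreases strictly from $\alpha$ and equals one at $v_*$. Since $v_t>0$ and $v_{t+1}/v_t=\varphi(v_t\wedge q)/(v_t\wedge q)+o(1)$, we get $v_t\to v_*$.

In the coordinates $(\theta',r+v,r)$ the limiting Jacobian of (7) is block triangular. Its blocks are the Jacobian in (S) and

$$
\alpha_*=\psi'(r_*)=\mathbb EF_y(\mathsf y,v_*)^2<1 .
$$

Its spectral radius is therefore less than one.

*Representation of $W$.* Take at most $\log^3N$ queries, with span $V$ and Gram–Schmidt basis $e_j$. Add independent randomness to the projection of $We_j$ orthogonal to $e_1,\dots,e_j$, so as to obtain independent standard Gaussian vectors $g_j$. Define $U:V\to\mathbb R^N$ by $Ue_j=g_j$. Then

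$$
(U+U^*-W)e_j=\sum_{i\le j}\langle g_j,e_i\rangle e_i+\sum_{i\ge j}\langle g_i,e_j\rangle e_i-\langle e_j,We_j\rangle e_j .
$$

All these coefficients are conditionally centred Gaussians of variance at most $2/N$. Using also (5) and a net, we find that with probability $1-e^{-c(\epsilon_1)N}$:

- $\|W-U-U^*\|\le\epsilon_1$ on $V$;
- for all bounded $w_1,w_2,w_3\in V$, the vectors $Uw_i$ are, up to $\epsilon_1$ in $\mathcal W_2$, empirically Gaussian with covariances $\langle w_i,w_j\rangle$ and independent of $(\xi,y^0)$.

Write $\mathcal S^t\mathbf y^0=(y^t,n^t,v^t)$. Gaussian integration by parts gives $U^*F(y^t,v^t)\approx\langle F_y\rangle n^t$. By induction, for fixed $t\ge1$,

$$
y^t=\theta_t\xi+Un^t+o(1),\qquad \|n^t\|^2\to r_t,\qquad v^t\to v_t
$$

in probability. The limits $c_t$ of $\langle n^t,n^{t+1}\rangle$ satisfy $|c_t|\le r_*+o(1)$ and follow $\psi$ up to errors that vanish as $t\to\infty$. Since $\psi$ contracts $[-r_*,r_*]$, we have $c_t\to r_*$. Thus $\mathbf y=(y,n,v):=\mathcal S^t\mathbf y^0$ is an arbitrarily accurate approximate fixed point when $t$ is large.

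*Linear estimate.* Fix $j$, and let $\|D_i-F_y\|\le\delta_1$. Apply the matrices $\mathcal L(\mathbf y,D_i)$ successively to a unit vector, obtaining $(\dot y^i,\dot n^i,\dot v_i)$ for $0\le i\le j$. Suppose that $n$ and all $\dot n^i$ lie in $V$. Put

$$
\dot\theta_i=\sqrt\mu\langle\xi,\dot n^i\rangle,\qquad\dot r_i=2\langle n,\dot n^i\rangle,\qquad R^i=\dot y^i-\dot\theta_i\xi-U\dot n^i,
$$

and $\mathcal Kw=F_y\,Uw-\langle w,n\rangle F_{yy}$ for $w\in V$. In this paragraph $o(1)$ refers to $\epsilon_1,\delta_1\to0$ and $t\to\infty$.

Uniform integrability makes $(D_i-F_y)\xi$ and $(D_i-F_y)Uw$ of size $o(1)$. Integration by parts then yields, for bounded $w\in V$,

$$
R^{i+1}=\mathcal K^*R^i+o(1),\qquad \langle\mathcal Kw,n\rangle=\alpha_*\langle w,n\rangle+o(1),
$$

$$
\|\mathcal Kw\|^2=\alpha_*\|w\|^2+\langle w,n\rangle^2\,\mathbb EF_{yy}^2+o(1).
$$

The last two identities show that the powers of $P_V\mathcal K$ decay geometrically, up to $o(1)$. So does $R^i$. The triple $(\dot\theta_i,\dot r_i,\dot v_i)$ follows the limiting Jacobian of (7), with errors $O(\|R^i\|)+o(1)$, so it decays too. Finally,

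$$
\|\dot n^{i+1}\|\le\sqrt{\alpha_*}\|\dot n^i\|+C(|\dot\theta_i|+|\dot r_i|+|\dot v_i|+\|R^i\|)+o(1).
$$

We can therefore fix $j$, and then $\epsilon_1$, so that the last vector has norm at most $1/8$ for all small $\delta_1$ and large $t$.

*Uniformity.* Each $D_i-F_y$ exceeds $\sqrt{\delta_1}$ on at most $\delta_1N$ sites. Hence, up to an operator norm error $O(\sqrt{\delta_1})$, the sequence of these differences belongs to a deterministic list of size $\exp(Cj\delta_1\log(1/\delta_1)N)$.

For each resulting product $M$, run $\lceil\log N\rceil$ steps of the power method for $M^*M$ from each basis vector. One start gives a unit vector $w$ with $\|Mw\|\ge\|M\|/2$. Each start requires $O(\log N)$ queries, including those for the linear estimate. For small $\delta_1$, a union bound gives $\|M\|\le1/4$ on the whole list.

Moving the base point by $\delta_1$ changes $\mathcal L(\cdot,D)$ by $O(\delta_1)$. So all products of length $j$ have norm at most $1/2$ in a neighbourhood whose radius does not depend on $t$. For large $t$, the map $\mathcal S^j$ is then a contraction of a ball about $\mathbf y$. All the assertions follow. ∎

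### 4.3 Tracking one orbit

From now on $\alpha>1$. We use a large even integer $H$, independent of $N$, and set

$$
\epsilon=H^{-2},\quad\beta=H^{-26},\quad\kappa=e^{-\sqrt H},\quad d=\lfloor\kappa N\rfloor,\quad k=\lceil H^{3/4}\rceil,
$$

$$
t_0=\lceil\log^2H\rceil,\qquad\gamma_-=\gamma-H^{-1},\qquad\gamma_+=\gamma+H^{-2/3}.
$$

The symbol $o(1)$ now means that $N\to\infty$ and then $H\to\infty$. We write $A\lesssim B$ for $A\le\kappa^{-o(1)}B$. There are $\lceil\kappa^{2/3}N\rceil$ extra coordinates, and at most $\kappa^{2/3}N$ queries are ever made.

A *run* computes by queries at most $3H+1$ steps of an orbit $X^s$, together with a tangent sequence $\dot X^s=(\dot x^s,\dot m^{s-1})$. It may follow arbitrary earlier queries. We allow three modifications.

- In the tangent equation (4), at most $\sqrt\kappa N$ prescribed entries of $D$ may be replaced, at each step, by prescribed values bounded by $\sup|f'|$.
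- The tangent may be zero until a prescribed time, at which it is given a prescribed value.
- The first vectors queried may have extra coordinates. The run then uses their images under $\Pi\widetilde W$.

Let $V_s$ be the span of the queries made before $m^{s-1}$ and $\dot m^{s-1}$ are queried. Let $\phi^s,\dot\phi^s$ be the components of these two queries orthogonal to $V_s$, with $\dot\phi^s=0$ at the time when the tangent is prescribed. Put $V'_s=V_s+\mathrm{span}(\phi^s,\dot\phi^s)$ and

$$
\zeta^s=\Pi P^\perp_{V'_s}\widetilde W\phi^s,\qquad\dot\zeta^s=\Pi P^\perp_{V'_s}\widetilde W\dot\phi^s,\qquad\sigma_s=\|\phi^s\|,\qquad\tau_s=\|\dot\phi^s\|.
$$

The predictable parts are

$$
\mathbf y^s=(x^s-\zeta^s,\ m^{s-1}-\Pi\phi^s,\ \sigma_s^2),\qquad
\dot{\mathbf y}^s=(\dot x^s-\dot\zeta^s,\ \dot m^{s-1}-\Pi\dot\phi^s,\ 2\langle\phi^s,\dot\phi^s\rangle).
$$

Their first components are called $y^s$ and $\dot y^s$. They are determined by the answers on $V_s$ and the compression of $\widetilde W$ to $V_s'$. We call this information the past of step $s$. Put $\omega_s=\|\dot{\mathbf y}^s\|+\tau_s$, which is comparable to $\|\dot X^s\|$.

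**Lemma 6.** *With two auxiliary queries per step, step $s$ has a failure event of conditional probability at most $e^{-\beta N}$ with the following property. If the step does not fail, $\|\widetilde W\|\le3$ and $\|X^s\|\le C$, then:*

(a) $\mathbf y^{s+1}=\mathcal S\mathbf y^s+O(\epsilon)$ *and* $\sigma_{s+1}=\langle G(y^s,\sigma_s^2)\rangle^{1/2}+O(\epsilon\sigma_s)$.

(b) $\dot{\mathbf y}^{s+1}=\mathcal L(\mathbf y^s,D)\dot{\mathbf y}^s+O(\epsilon\omega_s)$, *where $D=F_y$ outside $2\epsilon^4N$ sites. If $\sigma_s\ge c$, also*
$$\tau_{s+1}=\|f'(x^s)\|\tau_s+O(\|\dot{\mathbf y}^s\|+\epsilon\omega_s).$$

(c) *Each of $\zeta^s/\sigma_s$ and $\dot\zeta^s/\tau_s$, when defined, is empirically standard Gaussian and independent of $(\xi,y^s,a)$, up to $O(\epsilon)$ in $\mathcal W_2$. Here $a$ ranges over $10H$ bounded vectors chosen from the past.*

*Proof.* Drop the index $s$. Let $\Lambda$ consist of the modified sites and the sites with $|\dot y_i|>\epsilon^{-2}\omega$. Then $|\Lambda|\le2\epsilon^4N$. The auxiliary queries are

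$$
\bar m=F(y,\sigma^2),\qquad
\bar w=\mathbf 1_\Lambda\dot m^s+\mathbf 1_{\Lambda^c}\big(F_y\dot y+F_{yy}\langle\phi,\dot\phi\rangle\big).
$$

They are made just before $m^s$ and $\dot m^s$ are queried.

Let $\mathcal H$ be the space of vectors in $\mathbb R^N$ that vanish on $\Lambda$ and are orthogonal to $V'$. First reveal the components of $\widetilde W\phi$ and $\widetilde W\dot\phi$ orthogonal to $\mathcal H$. This determines $\bar w$. The remaining components are the projections on $\mathcal H$ of vectors $g,\dot g$, where the pairs $(g_i,\dot g_i)$ are iid Gaussian with covariance the Gram matrix of $\phi,\dot\phi$.

Outside $\Lambda$, the difference $\zeta-g$ is a Gaussian vector in a space of dimension at most $\kappa^{2/3}N$. Except with probability $e^{-c\epsilon^6N}$, we therefore have

$$
\|\mathbf 1_{\Lambda^c}(\zeta-g)\|\le\epsilon^3\sigma,\qquad\|\mathbf 1_\Lambda\zeta\|\le\epsilon\sigma .
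$$

The corresponding bounds hold for every vector in $\mathrm{span}(\phi,\dot\phi)$. Together with (5), this gives (c).

It follows that $\tilde m=m^s-\bar m$ and $\tilde w=\dot m^s-\bar w$ are within $C\epsilon\sigma$ and $C\epsilon\omega$ of the centred versions of

$$
\mathbf 1_{\Lambda^c}f(y+g),\qquad \mathbf 1_{\Lambda^c}f'(y+g)(\dot y+\dot g).
$$

For the second comparison, truncate $\dot g$ at $\tau/\epsilon$. These centred vectors have independent coordinates, with subgaussian norms at most $C\sigma$ and $C\epsilon^{-2}\omega$.

Apply Bernstein's inequality, with a net of the known space

$$
S=V'+\widetilde WV+\mathrm{span}(\xi,\bar m,\bar w).
$$

Except with probability $e^{-c\epsilon^{12}N}$, we get $\|P_S\tilde m\|\le C\epsilon\sigma$ and $\|P_S\tilde w\|\le C\epsilon\omega$. The norms and inner products used below equal their mean values to the same accuracy. In particular,

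$$
\phi^{s+1}=\tilde m+O(\epsilon\sigma),\qquad\dot\phi^{s+1}=\tilde w+O(\epsilon\omega).
$$

Put $b=\langle f'(x^s)\rangle$ and $\dot b=\langle f''(x^s),\dot x^s\rangle$. Integration by parts gives

$$
b=\langle F_y\rangle+O(\epsilon),\qquad\dot b=\langle F_{yy},\dot y\rangle+\langle F_{yyy}\rangle\langle\phi,\dot\phi\rangle+O(\epsilon\omega),
$$

$$
P_{V'}\widetilde W\tilde m=b\phi+O(\epsilon),\qquad P_{V'}\widetilde W\tilde w=b\dot\phi+\dot b\phi+O(\epsilon\omega).
$$

The space $V'_{s+1}\ominus V'_s$ has dimension at most four and is determined before it is queried. We also count as a failure that the compression of $\widetilde W$ to it has norm above $\epsilon$. Substitution in (1) and (4) now gives

$$
y^{s+1}=Y\bar m-b(m^{s-1}-\Pi\phi)+O(\epsilon),
$$

$$
\dot y^{s+1}=Y\bar w-b(\dot m^{s-1}-\Pi\dot\phi)-\dot b(m^{s-1}-\Pi\phi)+O(\epsilon\omega).
$$

The other components follow from $F_v=F_{yy}/2$ and

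$$
2\,\mathrm{Cov}\big(f(y+g),f'(y+g)(\dot y+\dot g)\big)=G_y\dot y+2G_v\langle\phi,\dot\phi\rangle .
$$

For the formula for $\tau_{s+1}$, write $\dot g$ as $\sigma^{-2}\langle\phi,\dot\phi\rangle g$ plus an independent Gaussian. ∎

The vectors $a$ in (c) will be the earlier iterates of the run, its earlier normalized tangents, and two prescribed vectors. We call a run *locked* at $s$ if $\|\mathbf y^s-\mathbf y^*\|\le C\epsilon$. By (6) and (a), a run without failures that comes within a small fixed distance of $\mathbf y^*$ is locked $O(\log H)$ steps later, and remains so.

**Lemma 7.** *Consider a run without failures.*

(i) *Suppose that one of the prescribed vectors is within $\epsilon$ of $y^*$. Suppose also that, from time $s_0$ on, $\mathrm{emp}(y^*,x^s)$ is within $C/H$ of $\mathrm{Law}(\mathsf y,\mathsf y+\sqrt{v_*}z_1)$. If $\sigma_{s_0}\ge e^{-CH}$, the run is locked after $\gamma^{-1}\log(1/\sigma_{s_0})+o(H)$ steps. The assumption on the law is needed only until then.*

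(ii) *If the run is locked on $[s_0,T]$ and $T-s_0\le k$, then $\omega_T\le Ce^{\gamma(T-s_0)}\omega_{s_0}$.*

(iii) *If moreover $T-s_0=k$ and $0<\omega_s\le C\omega_{T-1}$ for $s_0\le s<T$, then*

$$
\|\dot x^T\|/\|\dot x^{T-1}\|=e^\gamma+O(\epsilon),\qquad \dot x^T/\|\dot x^T\|=\dot\zeta^T/\tau_T+O(\epsilon).
$$

*Proof.* (i) By (c),

$$
\sigma_s^2+\|y^s-y^*\|^2=v_*+o(1). \tag{8}
$$

Also, $\mathrm{emp}(y^s)*\mathcal N(0,\sigma_s^2)$ is within $o(1)$ of the law of $\theta\xi+\sqrt qz$. Along any subsequence with $\sigma_s^2\to v$, characteristic functions identify the limit of $\mathrm{emp}(y^s)$ as the law of $\theta\xi+\sqrt{q-v}z$. The function $G(y,v)/v$ is bounded and continuous up to $v=0$. Thus (a) gives, uniformly,

$$
\sigma_{s+1}^2/\sigma_s^2=\varphi(v)/v+o(1),\qquad v=\sigma_s^2\wedge q .
$$

Since $\varphi'(0)=e^{2\gamma}$, within the stated time $\sigma_s^2$ enters any fixed neighbourhood of $v_*$ and stays there. By (8) and (a), $\mathbf y^s$ is then close to $\mathbf y^*$.

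(ii) In a locked run, $\|f'(x^s)\|=e^\gamma+O(\epsilon)$. Hence (6) and (b) give

$$
\|\dot{\mathbf y}^s\|\le C\vartheta^{s-s_0}\|\dot{\mathbf y}^{s_0}\|+C\epsilon\sum_{s_0\le r<s}\vartheta^{s-r}\omega_r,\qquad
|\tau_{s+1}-e^\gamma\tau_s|\le C(\|\dot{\mathbf y}^s\|+\epsilon\omega_s). \tag{9}
$$

So $\Omega=\max_s e^{-\gamma(s-s_0)}\omega_s$ satisfies $\Omega\le C\omega_{s_0}+C\epsilon k\Omega$, and $\epsilon k=o(1)$.

(iii) By (9), $\|\dot{\mathbf y}^s\|\le C\epsilon\omega_{T-1}$ for $s=T-1,T$. Use the second part of (9), and (c). ∎

### 4.4 Good times

Let $E$ be the span of $d$ further independent Gaussian vectors. Write $x^0=x^\perp+u$, where $u=\sqrt{q_0}P_Eg$, and regard the orbit as a function of $u\in E$. Let $\dot X^s_u(h)$ be its derivative in the direction $h\in E$, and put $\hat x^s=\dot x^s/\|\dot x^s\|$. A time $t\ge t_0$ is *good* for $u$ if the following three conditions hold.

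**(G1)** For every $s<t$, $\mathrm{emp}(\xi,y^*,x^s,x^t-y^*)$ is within $1/H$ of $\mathrm{emp}(\xi,y^*,x^s)\otimes\mathcal N(0,v_*)$.

**(G2)** For every $h\ne0$, we have $\big|\log(\|\dot x^t\|/\|\dot x^{t-1}\|)-\gamma\big|\le1/H$. In addition, for $0<t-s\le H/2$ and $s\ge0$, $\mathrm{emp}(\hat x^s,\hat x^t)$ is within $1/H$ of $\mathrm{emp}(\hat x^s)\otimes\mathcal N(0,1)$.

**(G3)** For $j\le k\wedge(t-t_0)$ and all states with $\|X'_s-X^s\|\le\kappa$,
$$\|D\mathcal T(X'_{t-1})\cdots D\mathcal T(X'_{t-j})\|\le H^{14}e^{\gamma j}.$$

Suppose that all times in $[t_0,T)$ are good. Let each $A_s$ be an average of Jacobians at states within $\kappa$ of $X^s$. Splitting into blocks of length $k$ gives

$$
\|A_{s-1}\cdots A_r\|\lesssim e^{\gamma_+(s-r)}\qquad(0\le r\le s\le T). \tag{10}
$$

Now change each factor by $O(\sqrt\kappa)$ in operator norm, obtaining $A'_s$. Expanding the product and using (10), we find

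$$
\|A'_{s-1}\cdots A'_r-A_{s-1}\cdots A_r\|\le\kappa^{1/3}e^{\gamma(s-r)}\qquad(s-r\le3H). \tag{11}
$$

A Jacobian at a state within $2\kappa$ of a run can be reproduced by that run up to $O(\sqrt\kappa)$. It suffices to correct $D$, using grid values, on the at most $4\kappa N$ sites where the states differ by more than $\sqrt\kappa$. For a whole run, these corrections come from a list of size $\exp(CH^2\kappa N)$.

The usual covering of the sphere by caps provides $e^{\beta N/4}$ unit vectors in $\mathbb R^{2N}$ such that every unit vector has inner product at least $c\sqrt\beta=cH^{-13}$ with one of them. Together with (11), this yields the following statement.

**(W)** *There is a deterministic list of $e^{\beta N/3}$ tangent prescriptions with this property. Suppose that $T$ is the first bad time, that (G3) fails at $T$, and that a run stays within $\kappa$ of the orbit. Then some prescription gives $\omega_T\ge cHe^{\gamma(T-s_0)}\omega_{s_0}$, where $\max(t_0,T-k)\le s_0<T$.*

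This is incompatible with Lemma 7(ii).

Call $u$ *admissible* if $\|u\|\le1$, all times in $[t_0,3H]$ are good, and $\|\dot x^s\|\le H\|\dot x^{t_0}\|$ for all $s\le t_0$ and all $h$.

**Lemma 8.** *With high probability, $u$ is admissible.*

*Proof.* Take orthonormal vectors $e_0,\dots,e_d$ in the extra coordinates. Realize $g=\Pi\widetilde We_0$ and $E=\Pi\widetilde W\,\mathrm{span}(e_1,\dots,e_d)$. The orbit and a tangent then form a run whose first queries are $\sqrt{q_0}e_0$ and a unit vector $e$ of this span. Its $\mathbf y^0$ is that of Proposition 5, and $\dot{\mathbf y}^0=0$.

Let $e$ range over an $e^{-CH}$-net, which has size $e^{C'dH}$. Consider also the runs with tangents from (W). With high probability none of these runs has a failure.

By (a) and (6), $\mathbf y^s=\mathcal S^s\mathbf y^0+O(\epsilon)$. Hence the runs are locked from $t_0$ on. Both $\sigma_s$ and $\|f'(x^s)\|$ are bounded below, and the latter equals $e^\gamma+O(\epsilon+\vartheta^s)$. The first inequality in (9) holds with $s_0=0$, since only boundedly many steps precede the range of (6). Induction with (b) gives $\|\dot{\mathbf y}^s\|\le C\epsilon\tau_s$ and $\tau_r\le C\tau_s$ for $r\le s$.

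Now (b) and (c) give (G1), (G2) and the bound at early times, with errors $O(\epsilon)$. These pass from the net to all directions. Finally, (W) and Lemma 7(ii) exclude a first failure of (G3). ∎

### 4.5 Flat cells

Fix $W$, $E$, $x^\perp$ and $T>3H$. Let $\mathcal B_T$ be the set of admissible $u$ whose first bad time is $T$. Take times $t_0\le t_1<t_2=t_1+H<T$, which will be specified in Section 4.7. For $s\le t_2$ put

$$
\rho_s=\kappa^{20}e^{-\gamma_-(t_2-s)},\qquad\eta_s=(1+t_2-s)\rho_s/\kappa .
$$

For $u\in\mathcal B_T$ define the ellipsoid $\mathcal E(u)=\{h:\|\dot x_u^{t_2}(h)\|\le\rho_{t_2}\}$. On it, $\|\dot X^s_u(h)\|\lesssim\rho_s$ for all $s\le t_2$.

Let $\Delta X^s=X^s(u+h)-X^s(u)$. Let $A_s$ be the Jacobian at $X^s(u)$, and $\bar A_s$ the average Jacobian along the segment to $X^s(u+h)$. Then

$$
\Delta X^s-\dot X^s_u(h)=\sum_{r<s}\bar A_{s-1}\cdots\bar A_{r+1}(\bar A_r-A_r)\dot X^r_u(h). \tag{12}
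$$

Suppose that $u,u_0\in\mathcal B_T$ satisfy

$$
\max_i|x_i^s(u)-x_i^s(u_0)|\le4\eta_s\qquad(s\le t_2). \tag{13}
$$

The Jacobians along the segment between the two states at time $r$ then differ by $O(\eta_r)$ in operator norm. Since $2\gamma_->\gamma_+$, (10), (12) and the analogous identity for two tangents give

$$
\|X^s(u)-X^s(u_0)-\dot X^s_{u_0}(u-u_0)\|\lesssim\eta_s\|\dot X^s_{u_0}(u-u_0)\|,\qquad
\|\dot X^s_u(h)-\dot X^s_{u_0}(h)\|\lesssim\eta_s\|\dot X^s_{u_0}(h)\| \tag{14}
$$

for $t_0\le s\le t_2$.

A *cell* is a subset of $\mathcal B_T$ that satisfies (13) relative to one of its points $u_0$ and lies in a translate of $(1+\kappa^{18})\mathcal E(u_0)$. Its *density* is the fraction of the volume of this translate that it occupies.

**Lemma 9.** *The probability that $u\in\mathcal B_T$ is at most $e^{\kappa^{17}N}$ times the supremum of the densities of cells.*

*Proof.* Let $h$ be uniform in $\mathcal E(u)$. Each $\dot x_i^s(h)$ is subgaussian, with variance proxy $\lesssim\rho_s^2/\kappa$. Therefore

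$$
\mathbb E\|(|\dot x^s|-\eta_s)_+\|^2\le\eta_s^2\exp\big(-(1+t_2-s)^2/\sqrt\kappa\big).
$$

By Markov's inequality, at least half of the ellipsoid satisfies $\|(|\dot x^s|-\eta_s)_+\|\le\eta_s\rho_s$ for all $s\le t_2$. Let $B(u)$ be the corresponding set of points $u+h$. For these points,

$$
\|(\bar A_r-A_r)\dot X^r\|\le C\eta_r(\|\Delta X^r\|+\rho_r).
$$

Induction in (12) gives $\|\Delta X^s-\dot X^s\|\lesssim\eta_s\rho_s$. So $\Delta x^s$ is within distance $\lesssim\eta_s\rho_s$ of the cube $[-\eta_s,\eta_s]^N$.

Fix $u'$. Label each $u\in\mathcal B_T$ with $u'\in B(u)$ by the vectors $(x^s(u)-x^s(u'))/(2\eta_s)$ for $s\le t_2$, rounded towards zero. The absolute values of the entries of the $s$-th label sum to $\lesssim\rho_s^2N$. The number of labels is thus at most

$$
\exp\Big(\kappa^{-o(1)}N\sum_s\rho_s\Big)\le e^{\kappa^{19}N}.
$$

Points with equal labels satisfy (13). By (14) their ellipsoids agree up to a factor $1+\kappa^{18}$. They therefore form a cell, with translate centred at $u'$.

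Let $p$ be the Gaussian density of $u$. Since $\|u\|\le1$ and $\|u-u'\|\lesssim\kappa^{20}$, we have $p(u)\le e^{\kappa^{19}N}p(u')$. By Fubini's theorem,

$$
\int_{\mathcal B_T}p(u)\,du\le e^{\kappa^{19}N}\int p(u')\int_{\{u\in\mathcal B_T:\,u'\in B(u)\}}\frac{du}{|B(u)|}\,du' .
$$

Each cell contributes to the inner integral at most $2(1+\kappa^{18})^{2d}$ times its density. ∎

### 4.6 Second order terms escape every small subspace

Fix a cell. Parametrize its ambient ellipsoid by the Euclidean ball of radius $\sqrt d$ in $\mathbb R^d$. Let $\mathsf g$ be uniform in this ball, and let $\mathsf g_0$ correspond to $u_0$.

**Lemma 10.** *There is $c_0>0$, independent of $H$, with the following property. Let $S\subset\mathbb R^N$ be any subspace of dimension at most $\kappa^{2/3}N$. Except on a subset of the cell of density at most $e^{-\kappa^4N}$, the matrix with columns*

$$
P_S^\perp m^s(u)/\rho_s^2,\qquad t_2-H/2\le s<t_2,
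$$

*has at least $c_0H$ singular values larger than $\kappa$, with respect to the norm $\|\cdot\|$ on $\mathbb R^N$.*

*Proof.* In this proof $x^s$ and $D_s$ refer to $u_0$, and $\Delta$ denotes differences between $u$ and $u_0$. In the coordinates of the ball, write $\dot x^s=\varrho_sJ_s\mathsf g$, where $\|J_s\|_F^2=N$. By (G2), $\varrho_s$ is comparable to $\rho_s$ and the Euclidean operator norm satisfies $\|J_s\|^2\le C/\kappa$. Let $J_{s,i}$ be the rows of $J_s$. Let $I$ be the time window of the lemma without its first two points.

*Step 1: the rows.* For a standard Gaussian direction $\mathsf g'$, the norm $\|J_s\mathsf g'\|$ tends to one. Average (G2) over this direction, and test against $\cos(\cdot)$ and $\cos(\sqrt2\,\cdot)$. For $s\ne s'$ and $Q_i=|a_1J_{s,i}+a_2J_{s',i}|^2$, where $a_1^2+a_2^2=1$, this gives

$$
\big\langle(e^{-Q/2}-e^{-1/2})^2\big\rangle\le C/H .
$$

Consequently,

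$$
\frac1N\sum_i(|J_{s,i}|-1)^2=o(1),\qquad\frac1N\sum_i\cos^2\angle(J_{s,i},J_{s',i})\le\frac CH . \tag{15}
$$

Let $\Lambda_s$ be the set of sites with

$$
1/2\le|J_{s,i}|\le2,\qquad|f''(x_i^s)|\ge c_2,\qquad|J_{s,i}\cdot\mathsf g_0|\le H .
$$

Given $c_1>0$, condition (G1) and the assumption on $f''$ allow us to choose $c_2$ so that $|\Lambda_s^c|\le c_1N$. Let $\hat J_s$ have the normalized rows of $J_s$ on $\Lambda_s$, and zero rows elsewhere. Let $\Phi_s$ have rows $\hat J_{s,i}^{\otimes2}$.

*Step 2: their tensor squares.* Let $\mathcal U\subset\mathbb R^d\otimes\mathbb R^d$ be a subspace of dimension at most $R=\kappa^{3/5}N$, and put $e_s=\|\Phi_sP_{\mathcal U}^\perp\|_F/\sqrt N$. We claim that

$$
e_s+e_{s+1}\ge c\qquad(s,s+1\in I). \tag{16}
$$

Let $P$ be the projection on the column space of $\Phi_sP_{\mathcal U}$. Then $\|\Phi_s-P\Phi_s\|_F\le e_s\sqrt N$. Contracting row $i$ with $\hat J_{s,i}$ gives

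$$
\|\hat J_s-B_s\hat J_s\|_F\le e_s\sqrt N,\qquad B_s=P\odot(\hat J_s\hat J_s^{\mathsf T}),
$$

where $\odot$ is the entrywise product. Schur's bound gives $\|B_s\|\le1$, and clearly $\|B_s\|_F^2\le R$. At most $CN^{3/2}/\kappa$ entries of $\hat J_s\hat J_s^{\mathsf T}$ exceed $N^{-1/4}$ in absolute value. So Lemma 4 applies to $B_{s+1}$ and $D_sB_s$, and

$$
|\langle B_{s+1}\hat J_{s+1},WD_sB_s\hat J_s\rangle_F|\le\|B_{s+1}WD_sB_s\|_F\,\|\hat J_{s+1}\hat J_s^{\mathsf T}\|_F\le\frac{CR}{\sqrt\kappa}=o(N).
$$

On the other hand, take the Frobenius product of the tangent equation (4) with $J_{s+1}$. The two rank one terms contribute $o(N)$. By (15), so does the term containing $J_{s-1}$. Hence $\langle J_{s+1},WD_sJ_s\rangle_F\ge cN$.

Comparing the two bounds gives $c\le C(e_s+e_{s+1}+\sqrt{c_1})+o(1)$. A small choice of $c_1$ proves (16).

*Step 3: distance from structured subspaces.* Define

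$$
\chi_{s,i}(\mathsf g)=\mathbf 1_{\Lambda_s}(i)\,f''(x^s_i)\min\big(|J_{s,i}\cdot(\mathsf g-\mathsf g_0)|,\ 4\eta_s/\varrho_s\big)^2,\qquad s\in I .
$$

Give $(\mathbb R^N)^I$ the norm $(\sum_s\|\cdot\|^2)^{1/2}$. Let $\mathcal V$ be a subspace of dimension at most $R/2$. Let $\mathcal A=\bigoplus_i\mathcal A_i$, where each $\mathcal A_i\subset\mathbb R^I$ has dimension at most $3c_0H$. We claim that, for small $c_0$,

$$
\mathbb P\big(\mathrm{dist}(\chi,\mathcal V+\mathcal A)\le c\sqrt H\big)\le2\exp(-c\kappa^3N/H^2). \tag{17}
$$

Removing the truncation changes $\chi$ by $o(1)$ in $L^2$. The terms of degree at most one in $\mathsf g$ can then be added to $\mathcal V$. What remains is $\Psi\mathsf g^{\otimes2}$, where $\Psi$ has rows $\mathbf 1_{\Lambda_s}(i)f''(x_i^s)J_{s,i}^{\otimes2}$.

For symmetric $Q$ we have $\mathbb E(\mathsf g^{\mathsf T}Q\mathsf g)^2\ge\|Q\|_F^2$. So the mean square distance of $\Psi\mathsf g^{\otimes2}$ from $\mathcal V+\mathcal A$ is at least $\|P^\perp_{\mathcal V+\mathcal A}\Psi\|_F^2/N$.

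The matrices $P^\perp_{\mathcal V+\mathcal A}\Psi$ and $P^\perp_{\mathcal A}\Psi$ differ by a matrix of rank at most $R$. Let $\mathcal U$ be its row space. By (16),

$$
\|P^\perp_{\mathcal V+\mathcal A}\Psi\|_F\ge\|\Psi P_{\mathcal U}^\perp\|_F-\|P_{\mathcal A}\Psi\|_F\ge c\sqrt{HN}-\|P_{\mathcal A}\Psi\|_F .
$$

Let $\Psi_i$ collect the rows belonging to site $i$. By (15), $\sum_i\|\Psi_i\Psi_i^{\mathsf T}\|_F^2\le CHN$. Hence

$$
\|P_{\mathcal A}\Psi\|_F^2\le\sqrt{3c_0H}\sum_i\|\Psi_i\Psi_i^{\mathsf T}\|_F\le C\sqrt{c_0}\,HN .
$$

For small $c_0$ the mean square distance is therefore at least $cH$. The map $\chi$ is $CH^{3/2}/(\kappa\sqrt d)$-Lipschitz, so concentration on the ball proves (17).

*Step 4: conclusion.* Add the vectors $m^s(u_0)$ of the window to $S$. Suppose that fewer than $c_0H$ singular values exceed $\kappa$. Then all $\Delta m^s/\varrho_s^2$ are within $C\kappa$ of $S+S_1$, for some subspace $S_1$ of dimension at most $c_0H$. By (1), for $s\in I$ the vectors $\Delta x^s/\varrho_s^2$ are within $C\kappa$ of $S+YS+S_1+YS_1$.

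Taylor's formula, (13) and (14) give

$$
\chi_s=2\,\mathbf 1_{\Lambda_s}(\Delta m^s-D_s\Delta x^s)/\varrho_s^2+O(\kappa).
$$

Take orthonormal bases $w_l$ of $S_1$ and $w'_l$ of $S_1+YS_1$. Up to an error $O(\kappa)$,

$$
\chi_s\in\mathbf 1_{\Lambda_s}\big(S+D_s(S+YS)\big)+\mathbf 1_{\Lambda_s}\Big(\sum_lc_{sl}w_l+D_s\sum_lc'_{sl}w'_l\Big).
$$

The coefficients are bounded by $e^{CH}$. Round them to a grid of mesh $\kappa/H$. The number of possible coefficient arrays then does not depend on $N$.

The first summands define a space $\mathcal V$ of dimension at most $R/2$, independent of $u$. At site $i$, the second summand lies in the span $\mathcal A_i$ of the vectors

$$
(\mathbf 1_{\Lambda_s}(i)c_{sl})_{s\in I},\qquad(\mathbf 1_{\Lambda_s}(i)f'(x^s_i)c'_{sl})_{s\in I}.
$$

These spaces have dimension at most $3c_0H$ and depend on $u$ only through the array. Apply (17) to each array. ∎

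### 4.7 Proof of Theorem 1

We may assume $c_0\le1$. Put $c_3=\gamma c_0/8$ and

$$
\lambda_s=\kappa^{-2}\rho_{t_1}^2e^{\gamma_+(s-t_1)} .
$$

Choose $t_1$ so that $T$ is the first time $s$ with $\lambda_s\ge e^{-c_3H}$. Then $T-t_1=(2-c_0/8+o(1))H$ does not depend on $T$. In particular $t_1\ge t_0$ and $T-t_2>H/2$.

**Proposition 11.** *With high probability over $W$, simultaneously for all $E$, $x^\perp$ and $T>3H$, every cell has density at most $Te^{-\kappa^4N}$.*

*Proof.* Use a new independent extension $\widetilde W$. Divide the points of a cell into at most $T$ types: one type for each $s<t_1$ at which (G1) may fail, and one for all other failures. Suppose that some type has density above $e^{-\kappa^4N}$. We construct $K=\lceil\kappa^{3/4}N\rceil$ successive simulations, each containing a failed step.

*Common data.* Record the following objects, with precision $e^{-C_1H}$ for a large constant $C_1$:

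- the state $X^{t_1}(u_0)$ and the vector $y^*$;
- the linear maps $\dot X^{t_1}_{u_0}$ and $\dot X^{t_2}_{u_0}$, in the coordinates of the ball;
- the vector $x^s(u_0)$, if the type is indexed by $s<t_1$.

There are at most $e^{CNdH}$ possible records.

*Starting a simulation.* Let $S$ be the image under $\Pi$ of the span of all previous queries. By Lemma 10, some $u$ of the given type has $c_0H$ singular values above $\kappa$. Start at time $t_1$ from the recorded approximation of $X^{t_1}(u_0)+\dot X^{t_1}_{u_0}(u-u_0)$. By (14) the initial error is at most $\lambda_{t_1}$.

At each time $s\in[t_1,t_2)$, query $m^s+\lambda_se_s$, where $e_s$ is a unit vector along an unused extra coordinate. Use its image under $\Pi\widetilde W$ in place of $Wm^s$. Stop adding these terms at the first time $j$ when the query has distance at least $e^{2c_3H}\lambda_j$ from the span of all earlier queries. By (10) and induction,

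$$
\|X^s_{\rm sim}-X^s(u)\|\lesssim\lambda_s\ll\kappa\qquad(t_1\le s\le T). \tag{18}
$$

Such a time $j$ exists. Otherwise all $H$ queries are perturbed. Let $\ell_s$ be their successive distances from the earlier spans, and let $M$ have columns $P_S^\perp m^s_{\rm sim}/\lambda_s$. The Gram determinant gives

$$
\prod_{s=t_1}^{t_2-1}(\ell_s/\lambda_s)^2\ge\det(I+M^*M).
$$

In the second half of the window, $\rho_s^2/\lambda_s\ge e^{\gamma H/3}$. By (18) and the choice of $u$, the matrix $M$ has $c_0H$ singular values above $e^{\gamma H/4}$. So some ratio $\ell_s/\lambda_s$ is at least $e^{\gamma c_0H/4}=e^{2c_3H}$, a contradiction.

*A step must fail.* From time $j+1$ to time $T$, continue the simulation as a run. It has

$$
\sigma_{j+1}\ge e^{c_3H-\gamma_+(T-j)} .
$$

Assume that no step fails. Before $T$, (G1) and (18) supply the hypothesis of Lemma 7(i). The run is therefore locked by time $T-c_3H/\gamma+o(H)<T-k$. Its tangent is chosen according to the condition that fails for $u$.

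If (G1) fails, use the zero tangent. The earlier iterate involved is, up to $\kappa$, either part of the simulation or part of the common data. Since $x^T_{\rm sim}-y^*=\zeta^T+O(\epsilon)$, Lemma 6(c) gives (G1) with error $O(\epsilon)$.

If (G2) fails in a direction $h$, start the tangent at time $t_2$ from the recorded approximation of $\dot X^{t_2}_{u_0}(h)$. Use the sparse corrections that reproduce the Jacobians at $u$. By (11), (14) and (G2) at earlier times, the error is at most $\kappa^{1/4}e^{\gamma(s-t_2)}\|\dot X^{t_2}\|$, and the hypothesis of Lemma 7(iii) holds. That lemma and Lemma 6(c) give (G2) at $T$ with error $O(\epsilon)$.

If (G3) fails, use the tangent given by (W), which violates Lemma 7(ii).

Each case is contradictory, so the run contains a failed step. We then begin the next simulation. The total number of queries is $O(HK)\le\kappa^{2/3}N$, as required.

*Counting.* Beyond the common data, one simulation is specified by at most two rounded vectors of $\mathbb R^d$, the time $j$, the sparse corrections, and possibly an element of the list in (W). This gives at most $e^{\beta N/2}$ possibilities.

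Fix a complete specification. It defines a sequence of adaptive queries to $\widetilde W$, containing at most $3HK$ steps to which Lemma 6 applies. The probability that $K$ of them fail is at most $2^{3HK}e^{-\beta NK}$. The union over all specifications has probability at most

$$
\exp\big(CNdH+3HK-\beta NK/2\big).
$$

This tends to zero, because $\kappa H\ll\beta\kappa^{3/4}$. The set of specifications does not depend on $T$, $E$, $x^\perp$ or the cell, so the conclusion holds for all of them at once. ∎

Fix $H$ large. By Lemmas 8 and 9 and Proposition 11, the probability of a bad time in $[t_0,e^{\kappa^4N/3}]$ is at most

$$
\mathbb P(u\text{ is not admissible})+o_N(1)+\sum_{T\le e^{\kappa^4N/3}}Te^{(\kappa^{17}-\kappa^4)N},
$$

which tends to zero.

Two applications of (G1), together with Proposition 5, give item 1 with error $C/H$. Condition (G2) gives $\|\dot x^t(h)\|\ge H^{-1}e^{\gamma_-(t-t_0)}\|h\|$ on the $d$-dimensional space $E$, while (10) bounds the largest singular value from above. This proves item 2 when $H$ and $t_\delta$ are large enough.

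For the converse, let $\delta$ be small. Item 1 then places the iterates in a ball of fixed radius, at mutual distances at least $\sqrt{v_*}$. By comparing volumes, there are at most $e^{CN}$ such points. ∎

### 4.8 Proof of Corollary 3

Put $Q(s)=\mathbb E\tanh^2(\sqrt{\mu s}z)$, $w_t=a\theta_t^2$ and $s_t=w_t+q_t$. After an integration by parts, (2) becomes

$$
q_{t+1}=Q(s_t),\qquad w_{t+1}=b_tw_t,\qquad b_t=\mu^2a^2(1-Q(s_t))^2 .
$$

The function $Q$ is increasing, and $Q(s)/s$ is decreasing. The function $s(1-Q(s))^2$ is increasing, because $\sqrt s(1-Q(s))$ is a multiple of $\int\cosh^{-2}(x)\,e^{-x^2/(2\mu s)}dx$. All three derivatives have strict signs for $s>0$.

Suppose that $\mu a(1-q_\mu)<1$. From $q_{t+1}\ge Q(q_t)$ we get $\liminf q_t\ge q_\mu$. Hence $w_t\to0$ and $q_t\to q_\mu$. The Jacobian of (2) has eigenvalues $\mu a(1-q_\mu)$ and $Q'(q_\mu)$. The second is less than one unless $\mu=1$, and in that case $AT=1$.

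Suppose now that $\mu a(1-q_\mu)>1$. Set $q=1-1/(\mu a)$, $\bar s=Q^{-1}(q)$ and $\bar w=\bar s-q>0$. Consider

$$
L_t=w_t-\bar w\log w_t+q_t+\tfrac13\mu^2a^2(1-q_t)^3 ,
$$

which is bounded below for $t\ge1$. Convexity in $q_t\le1$ gives

$$
L_{t+1}-L_t\le-\bar w\log b_t-(1-b_t)(s_t-Q(s_t)).
$$

If $s_t\ge\bar s$, then $b_t\le1$ and $s_t-Q(s_t)\ge\bar ws_t/\bar s\ge\bar w/b_t$. If $s_t\le\bar s$, these inequalities are all reversed. In both cases,

$$
L_{t+1}-L_t\le-\bar w(\log b_t+b_t^{-1}-1).
$$

So $b_t\to1$ and $(w_t,q_t)\to(\bar w,q)$.

At this point the Jacobian has determinant $Q'(\bar s)\in(0,1)$ and trace $1+Q'(\bar s)-A$, where $A=2\bar wQ'(\bar s)/(1-q)\in(0,1)$. Its eigenvalues therefore lie in the open unit disc. In both regimes the limit is the replica symmetric solution of [1], and $\alpha=AT(\mu,a)$. ∎

## 5 Phase Diagram

By [1], the replica symmetric formula for the Gaussian signal is exact if and only if $AT(\mu,a)\le1$. Under the hypotheses of Corollary 3, the static and dynamical diagrams therefore coincide. AMP converges geometrically where the formula is exact, and it oscillates for an exponential time where the formula fails.

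The second region has two parts. If $\mu>1$ and $\mu a(1-q_\mu)<1$, then $\theta=r_*=0$. The iterates are nearly orthogonal to each other and to the signal for an exponential time, although the initial condition was correlated with the signal.

If $\mu a(1-q_\mu)>1$ and $AT>1$, the orbit oscillates around a magnetized centre. This part is not empty: for $\mu>1$ one has $AT>1$ on the curve $\mu a(1-q_\mu)=1$ [1, Section 4.3], and $AT$ is continuous. Here time averaging raises the squared cosine between the field and the signal from $a\theta^2/(a\theta^2+q)$ to $a\theta^2/(a\theta^2+r_*)$.

## 6 Conclusions and Outlooks

Under (S), two-time state evolution beyond the AT line has horizon $e^{\Theta(N)}$ for the deterministic algorithm. Throughout an exponential time, an extensive number of directions expand at the mean-field rate.

We have not determined the best constant in the exponent. The upper bound comes from recurrence of the orbit, so it does not tell whether AMP eventually reaches a TAP solution. The critical case $\alpha=1$, non-Gaussian noise and spectral initialization are also outside the present proof.
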